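# TWO NOISE SAMPLES STABILIZE THE IMPLICIT FILTER FOR NEARLY LINEAR SIGNALS, BUT A GRID CAN DESTABILIZE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit filter of Bao, Cao and Han predicts a density by solving the state equation backward for $M$ samples of the noise. We ask how large $M$ must be to track a possibly unstable signal forever. We consider small bounded perturbations of invertible, detectable linear systems, with sub-Gaussian noise that excites the neutral modes. Without interpolation, two samples suffice. One suffices if no eigenvalue lies on the unit circle, and for linear signals only then. Under two-sided bounds on the noise density, the sampling error is of order $M^{-1/2}$ in probability, uniformly in time. Interpolation on an infinite grid creates a new threshold. For diagonal linear signals and a fine mesh, two samples keep the time-averaged error bounded if all eigenvalues exceed $1/2$ in modulus. One eigenvalue below $1/2$ can make the error grow exponentially, for every $M$ and every mesh size.

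## 1. Introduction

A numerical filter must follow a hidden signal over long periods, even when the signal is unstable and only partly observed. For linear Gaussian models this is well understood. A stable steady-state Kalman filter exists exactly when the system is detectable and the noise excites every mode on the unit circle [5].

Monte Carlo filters are more delicate. Time-uniform results for particle filters are known under mixing, ergodicity or Lyapunov conditions [7, 9, 10, 4]. For nonergodic signals they are known for modified filters with sufficiently informative observations [11, 14]. With a fixed number of particles, unstable dynamics can make the bootstrap filter diverge [4, 16]. The recent bounds of Del Moral and Gerber [6] cover unstable signals, with a number of particles that grows with the horizon.

Bao, Cao and Han [1] proposed a different method, developed further in [2]. It draws $M$ noise samples per step, solves the state equation backward from each grid point, and interpolates. They prove convergence at a fixed time, letting first the mesh size tend to zero and then $M$ tend to infinity. They also report, from experiments, that the backward solve has a stabilizing effect.

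We determine how much sampling this effect requires. The signal is a small bounded perturbation of an invertible linear system satisfying the Kalman conditions above, and its noise is sub-Gaussian. The observation function may differ from a linear one by any bounded Lipschitz function. There are two groups of results.

(i) Without interpolation, $M=2$ keeps all moments of the tracking error bounded for all time, whatever the dimension, growth rates and Jordan blocks. If there are no neutral modes, $M=1$ is enough (Theorem 1). For a linear signal with a neutral mode it is not (Example 1). Under two-sided bounds on the noise density, the sampling error is of order $M^{-1/2}$ in probability, uniformly in time (Theorem 3).

(ii) On a fine grid, $M=2$ keeps the time-averaged error bounded if there are no contracting modes. The same holds for diagonal linear signals whose eigenvalues exceed $1/2$ in modulus (Theorem 2). The constant $1/2$ is sharp: below it the error can grow exponentially for every $M$ and every mesh size (Example 2).

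Thus expanding modes defeat the bootstrap filter (Example 3), whereas strongly contracting modes can defeat the implicit filter on a grid. We know of no earlier stability theorem for the implicit filter with fixed $M$, apart from the linear case $M=1$, which reduces to a Kalman filter with zero process noise [5]. Theorem 3 requires neither ergodicity nor full or accurate observations.

The signal may leave every compact set, so we work on $\mathbb R^d$ and use an infinite grid. The results therefore count noise samples, not arithmetic operations. We do not classify the grid filter for nondiagonal systems with contracting modes.

Section 2 describes the algorithm. Sections 3 and 4 treat stability and convergence, and Section 5 contains the examples.

## 2. The model and the implicit filter algorithm

Consider the state and observation equations
$$X_t=f(X_{t-1})+W_t,\qquad Y_t=g(X_t)+V_t, \tag{2.1}$$
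where $f$ is a diffeomorphism of $\mathbb R^d$. The state $X_0$ has a Gaussian density $p_0$, the $W_t$ have law $\nu$, and the $V_t$ are standard Gaussian. All are independent. Any other nonsingular observation covariance can be absorbed into $g$. We write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$.

**2.1. The Bayesian filter.** Put $L_t(x)=\exp(-|Y_t-g(x)|^2/2)$. Define probability densities by $\pi_0=p_0$ and
$$\pi_t(x)\propto L_t(x)\int (J\pi_{t-1})\big(f^{-1}(x-w)\big)\,\nu(dw). \tag{2.2}$$
For $J=1/|\det Df|$ this is the Bayesian filter. The prediction formula in [1] has $J=1$, which gives the same filter when $\det Df$ is constant but in general a different one. We allow both choices.

**2.2. The implicit algorithm.** Let $w_t^1,\dots,w_t^M$ be samples from $\nu$, independent over both indices and independent of (2.1). Put
$$\mathcal P_t\rho(x)=\frac1M\sum_{j=1}^M (J\rho)\big(f^{-1}(x-w_t^j)\big),\qquad \mathcal T_h\rho=\sum_{u\in h\mathbb Z^d}\rho(u)\phi_u,$$
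where $\phi_u(x)=\prod_i(1-|x_i-u_i|/h)_+$. The *grid-free filter* and the *grid filter* start from $p_0$ and satisfy
$$\rho_t\propto L_t\,\mathcal P_t\rho_{t-1},\qquad \rho_t^h\propto L_t\,\mathcal T_h\mathcal P_t\rho^h_{t-1}.$$
For the grid filter we take $J=1$. These are the whole-space versions of the operators $\theta^M_{1:t}$ and $\kappa^{M,N}_{1:t}$ of [1]. Their tracking errors are
$$\mathcal E_t=\int|x-X_t|^2\rho_t(x)\,dx,\qquad \mathcal E^h_t=\int|x-X_t|^2\rho^h_t(x)\,dx .$$

A *path* is specified by $z_0\in\mathbb R^d$ and indices $j_1,\dots,j_t$, through $z_s=f(z_{s-1})+w_s^{j_s}$. Define $\psi\ge0$ by $e^{-\psi}=J|\det Df|/\sup(J|\det Df|)$, and put
$$e_s=z_s-X_s,\qquad \ell_s=\tfrac12|Y_s-g(z_s)|^2+\psi(z_{s-1}).$$
Give paths the measure $M^{-t}p_0(z_0)e^{-\ell_1-\dots-\ell_t}dz_0$. Let $Z_t$ be its mass and $\Pi_t$ its normalization. By a change of variables, $\rho_t$ is the law of $z_t$ under $\Pi_t$.

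## 3. Long time stability

DEFINITION 1. A family of random variables is *tame* if, for each finite $p$, its $L^p$ norms are bounded uniformly in $M$ and all other indices.

The letters $C,c$ denote positive constants and $\Xi$ a nonnegative tame variable. They may change from line to line. The following assumptions hold throughout.

**(A1)** $f(x)=Ax+b(x)$, where $A$ is invertible, $Db$ is Lipschitz, and $\varepsilon=\sup|b|+\sup\|Db\|$ is at most a sufficiently small constant $\varepsilon_0(A,\nu)>0$.

**(A2)** $g$ is Lipschitz, $g(x)-Hx$ is bounded, and $(A,H)$ is detectable.

**(A3)** $\int e^{a|w|^2}d\nu<\infty$ for some $a>0$. The covariance $Q$ of $\nu$ satisfies $\xi^*Q\xi>0$ for every left eigenvector $\xi$ of $A$ with eigenvalue of modulus one.

Under (A1), $\psi$ is bounded and Lipschitz. Decrease $a$ so that $a\le1$ and $\int e^{2a|x|^2}p_0<\infty$.

Let $E^u,E^c,E^s$ be the spectral subspaces of $A$ for moduli $>1$, $=1$, $<1$, with projections $P^u,P^c,P^s$. Choose $\lambda>1$ and an adapted inner product in which these subspaces are orthogonal, $|Ax|\ge\lambda^3|x|$ on $E^u$, and $|Ax|\le\lambda|x|$ on $E^c\oplus E^s$. This inner product is used only in Lemma 3.

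By detectability and invertibility, some matrix $(I-K_0H)A$ has spectral radius below one. Fix $\theta<1$ larger than both this radius and $\lambda^{-2}$. Put
$$\sigma_s=1+|W_s|^2+|V_s|^2,\qquad \zeta_s=\sigma_s+\log\Big(\frac1M\sum_je^{a|w_s^j|^2}\Big).$$
These variables are tame, since the average is at least one and has a mean independent of $M$. Along a path define
$$U_0=1+|X_0|^2+a|z_0|^2,\qquad U_s=\theta U_{s-1}+\ell_s+a|w_s^{j_s}|^2+\sigma_s,$$
and let $\Lambda_t=\log\langle\Pi_t,e^{U_t}\rangle\ge1$.

LEMMA 1. *Any sequence $z_s=f(z_{s-1})+w_s$, with arbitrary vectors $w_s$, satisfies*
$$|e_t|^2\le C\theta^{t-\tau}|e_\tau|^2+C\sum_{s=\tau+1}^t\theta^{t-s}(\ell_s+|w_s|^2+\sigma_s). \tag{3.1}$$
*In particular $|e_t|^2\le CU_t$ along paths. Moreover,*
$$\Lambda_t\le\theta\Lambda_{t-1}+\log(Z_{t-1}/Z_t)+\zeta_t. \tag{3.2}$$

*Proof.* We have $e_s=Ae_{s-1}+d_s$ with $|d_s|\le|w_s|+|W_s|+C$. Also $|He_s|\le\sqrt{2\ell_s}+|V_s|+C$. Iterate the identity
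$$e_s=(I-K_0H)(Ae_{s-1}+d_s)+K_0He_s$$
and apply the Cauchy–Schwarz inequality to obtain (3.1).

The term $\ell_t$ in $U_t$ cancels the last weight in $\Pi_t$. Hence
$$e^{\Lambda_t}=(Z_{t-1}/Z_t)\,e^{\zeta_t}\langle\Pi_{t-1},e^{\theta U_{t-1}}\rangle,$$
and Jensen's inequality gives (3.2). ∎

It remains to bound ratios of the $Z_t$ from below, by finding paths that stay near the signal. The next lemma handles the neutral directions. It is related to stabilization with bounded controls [15], and uses a classical rounding argument from vector balancing [3]. Put $\kappa=2d+1$ and $\chi_s=1+|w_s^1|+|w_s^2|+|W_s|$.

LEMMA 2. *Let $B$ act on a Euclidean space of dimension at most $d$, with all eigenvalues of modulus one, and let $(B,GQ^{1/2})$ be controllable. There are $\varepsilon_1>0$ and identically distributed variables $R_s\ge1$, with all moments finite, such that the following holds almost surely.*

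*For every $T\ge1$, every $c_0$, and every rule assigning to $j_1,\dots,j_s$ a vector $r_s$ with $|r_s|\le\varepsilon_1\chi_s$, one can choose $j_s\in\{1,2\}$ so that the solution of*
$$c_s=Bc_{s-1}+G(w_s^{j_s}-W_s)+r_s$$
*satisfies $\sum_{s=1}^T|c_s|^2\le C\big(|c_0|^\kappa+\sum_{s=0}^{T-1}R_s^\kappa\big)$.*

*Proof. Step 1: norms.* Put $K=(B^{-1})^*$ and $\|\xi\|_n=\sum_{k=1}^n|K^k\xi|$. Let $N_n$ be the dual norm. We claim that, for $|i|\le2n$,
$$|K^i\xi|\le \frac{C_1}{n}\|\xi\|_n,\qquad N_n(B^ix)\le\frac{C_1}{n}|x|. \tag{3.3}$$
In a Jordan basis, each coordinate of $K^i\xi$ has modulus $|p(i)|$ for a polynomial $p$ of degree below $d$. Equivalence of norms on such polynomials, together with convergence of Riemann sums, gives $\max_{|i|\le2n}|p(i)|\le Cn^{-1}\sum_{k=1}^n|p(k)|$ for large $n$. For bounded $n$, use invertibility of $K$. This proves the first inequality, and duality gives the second.

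*Step 2: good blocks.* Put $\bar w_s=(w_s^1+w_s^2)/2$ and $\tilde w_s=(w_s^1-w_s^2)/2$. By controllability, $\sum_{k=1}^d\mathbb E|K^k\xi\cdot G\tilde w_1|$ is a norm in $\xi$. Applying it to $\xi,K^d\xi,K^{2d}\xi,\dots$ gives $\eta>0$ with
$$\sum_{k=1}^n\mathbb E|K^k\xi\cdot G\tilde w_1|\ge3\eta\|\xi\|_n\qquad(n\ge d).$$
Call the block $(s,s+n]$ *good* if the following hold, with $k$ running from $1$ to $n$:

(a) $\sum_k\chi_{s+k}\le2n\,\mathbb E\chi_1$ and $\max_k\chi_{s+k}\le\varepsilon_1n$;

(b) $N_n(v)\le\eta$, where $v=\sum_kB^{-k}G(\bar w_{s+k}-W_{s+k})$;

(c) $\sum_k|K^k\xi\cdot G\tilde w_{s+k}|\ge2\eta\|\xi\|_n$ for all $\xi$.

Condition (a) fails with probability $O(n^{-p})$ for every $p$. Now fix $\xi$ with $\|\xi\|_n=1$. By (3.3), both $\xi\cdot v$ and the sum in (c) have independent terms bounded by $C\chi_{s+k}/n$. Their means are $0$ and at least $3\eta$, respectively. Moment inequalities for independent sums show that each deviates from its mean by more than $\eta/2$ with probability $O(n^{-p})$.

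Under (a), both sums are $C$-Lipschitz in $\xi$ for $\|\cdot\|_n$. It therefore suffices to check a net of the unit sphere whose cardinality is independent of $n$. So a block fails to be good with probability $O(n^{-p})$ for every $p$. Let $R_s$ be the least positive integer such that $(s,s+n]$ is good for all $n\ge R_s$. Then $R_s$ has all moments.

*Step 3: one block.* Suppose $(s,s+n]$ is good and $N_n(c_s)\le\eta$. The sum in (c) is the support function of the convex set $\sum_k[-1,1]B^{-k}G\tilde w_{s+k}$. Since $N_n(c_s+v)\le2\eta$, the equation
$$c_s+v+\sum_kx_kB^{-k}G\tilde w_{s+k}=0$$
has a solution $x\in[-1,1]^n$. An extreme solution has at most $d$ coordinates other than $\pm1$. Round these to signs, and choose sample 1 or 2 according as the sign is $+$ or $-$.

Only the rounding errors and the $r_{s+k}$ remain at the end of the block. By (a), $c_{s+n}=\sum_kB^{n-k}y_k$ with $\sum_k|y_k|\le C\varepsilon_1n$. For small $\varepsilon_1$, (3.3) gives $N_{n'}(c_{s+n})\le\eta$ for every $n'\ge n/2$.

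Since $\|B^i\|\le C(1+|i|)^{d-1}$, we also have $|c_{s+k}|\le Cn^d$ throughout the block. Its contribution to the sum of squares is at most $Cn^\kappa$.

*Step 4: iteration.* Use consecutive blocks starting at times $s_i$, with lengths
$$n_0=\max(R_0,\lceil C_1|c_0|/\eta\rceil),\qquad n_i=\max(R_{s_i},\lceil n_{i-1}/2\rceil).$$
Step 3 applies to each of them. Since $n_i\le n_{i-1}/2+R_{s_i}$, convexity gives $n_i^\kappa\le\frac12n_{i-1}^\kappa+\frac12(2R_{s_i})^\kappa$. Sum over the blocks with $s_i<T$. ∎

*Note 1.* Lemma 2 is pathwise, so $c_0$ and $r_s$ may depend on the entire noise sequence. It may be started at any time. After extending the noise to negative times, it may also be run backward.

In the expanding directions, the continuum of initial points supplies the correction. We use the standard graph transform and distortion arguments of hyperbolic dynamics [12].

LEMMA 3. *Suppose $M\ge2$ or $E^c=\{0\}$. Then, for $0\le\tau<t$,*
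$$\log(Z_\tau/Z_t)\le C\Lambda_\tau^\kappa+(t-\tau)\,\Xi_{\tau,t}.$$

*Proof.* Measure all vectors, and $\varepsilon$, in the adapted norm.

*Step 1: leaves.* Put $\delta_0=2\varepsilon/(\lambda^2-\lambda)\le1$. A *leaf* is the graph of a $\delta_0$-Lipschitz $C^1$ map $E^u\to E^c\oplus E^s$. Suppose two points of a leaf differ by $(u,v)$, and their images under $f$ differ by $(u',v')$. For small $\varepsilon$,
$$|u'|\ge(\lambda^3-2\varepsilon)|u|\ge\lambda^2|u|,\qquad |v'|\le(\lambda\delta_0+2\varepsilon)|u|\le\delta_0|u'|.$$
The induced map of $E^u$ is a small Lipschitz perturbation of $A$, hence a diffeomorphism. So every map $f+w$ sends leaves onto leaves.

Fix the label $\alpha=((P^c+P^s)z_0,j_1,\dots,j_\tau)$. As $P^uz_0$ varies, each $z_s$ runs over a leaf. Parametrize these paths by $u=P^ue_\tau$. Paths with parameters $u,u'$ satisfy
$$|z_s-z_s'|\le2\theta^{\tau-s}|u-u'|,\qquad s\le\tau. \tag{3.4}$$

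*Step 2: the density on a leaf.* Let $q_\alpha$ be the conditional density of $u$ under $\Pi_\tau$. If $E^u=\{0\}$, read $q_\alpha=1$. The slopes of the leaves along a path satisfy $\Gamma_0=0$ and
$$\Gamma_{s+1}=(D_{21}+D_{22}\Gamma_s)(D_{11}+D_{12}\Gamma_s)^{-1},$$
where the $D_{ik}$ are the blocks of $Df(z_s)$. When $Df=A$, this recursion contracts by $\lambda^{-2}$. For small $\varepsilon$ it is therefore 1-Lipschitz on $\|\Gamma\|\le1$, and it is Lipschitz in $z_s$. By (3.4), $\|\Gamma_s-\Gamma_s'\|\le C\theta^{\tau-s}|u-u'|$.

The Jacobian of $P^uz_0\mapsto u$ is $\prod_{s<\tau}|\det(D_{11}+D_{12}\Gamma_s)|$. It thus changes by a factor at most $e^{C|u-u'|}$. Inequality (3.4) also gives
$$|\ell_s'-\ell_s|\le C\theta^{\tau-s}(1+\ell_s+|u-u'|^2),\qquad \Big|\log\frac{p_0(z_0')}{p_0(z_0)}\Big|\le C\theta^\tau(1+|z_0|^2+|u-u'|^2).$$
Summing, and using $|u|^2\le CU_\tau(u)$, we get
$$q_\alpha(u)\le q_\alpha(u')\exp\big(C(U_\tau(u)+|u'|^2)\big). \tag{3.5}$$

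Call $\alpha$ *typical* if $\int U_\tau q_\alpha\,du\le2\Lambda_\tau$. Since $\langle\Pi_\tau,U_\tau\rangle\le\Lambda_\tau$, typical labels have mass at least $1/2$. For such a label, the set $\{U_\tau\le4\Lambda_\tau\}$ has $q_\alpha$-mass at least $1/2$ and lies in a ball of radius $C\Lambda_\tau^{1/2}$. Integrating (3.5) over this set gives
$$q_\alpha(u')\ge\exp\big(-C(\Lambda_\tau+|u'|^2)\big)\qquad\text{for all }u'. \tag{3.6}$$

*Step 3: continuing a leaf.* Fix a typical label and continue its leaf with indices $j_s\in\{1,2\}$. If $M=1$, read $w_s^2=w_s^1$. Let $o_s$ be the point of the leaf at time $s$ for which $\bar e_s=o_s-X_s$ has no $E^u$ component. The leaf at time $\tau$ contains a point with $|e_\tau|^2\le C\Lambda_\tau$, so $|\bar e_\tau|^2\le C\Lambda_\tau$.

The point $f(o_{s-1})+w_s^{j_s}$ lies on the same leaf as $o_s$. Its error has $E^u$ component of size at most $\chi_s$. Hence
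$$\bar e_s=A\bar e_{s-1}+(P^c+P^s)(w_s^{j_s}-W_s)+r_s,\qquad |r_s|\le(2\varepsilon+\delta_0)\chi_s .$$
If $E^c\ne\{0\}$, choose the indices by Lemma 2 with $B=A|_{E^c}$ and $G=P^c$. Controllability follows from (A3) and the Hautus test. The $E^s$ component obeys a stable recursion for any choice of indices.

Let $z^*$ be the resulting path that ends at $o_t$. Backward contraction gives
$$|P^u(z^*_{s-1}-o_{s-1})|\le\lambda^{-2}\big(|P^u(z_s^*-o_s)|+\chi_s\big).$$
Combining the three components,
$$\sum_{s=\tau}^t|z_s^*-X_s|^2\le C\mathcal C,\qquad \mathcal C:=\Lambda_\tau^\kappa+\sum_{s=\tau+1}^t(R_{s-1}^\kappa+\chi_s^2+\sigma_s).$$

*Step 4: conclusion.* Put $n=t-\tau$. Move the parameter $u$ of $z^*$ by at most $(1+\operatorname{Lip}f)^{-n}$, keeping the indices. The path then moves by at most $2$ on $[\tau,t]$, so $\sum_{s>\tau}\ell_s\le C\mathcal C$. These parameters fill a volume at least $e^{-Cn}$, and the chosen indices have weight at least $2^{-n}$. By (3.6), the ratio $Z_t/Z_\tau$, computed with only the first two samples after time $\tau$, is at least $e^{-C\mathcal C}$.

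The uniform law on $\{1,\dots,M\}$ is the average of the uniform laws on the pairs $\{i,i+1\}$ modulo $M$. So the true ratio is an average of two-sample ratios, one for each sequence of pairs. By Jensen's inequality, $\log(Z_\tau/Z_t)$ is at most $C$ times the average of the corresponding $\mathcal C$. Minkowski's inequality finishes the proof. ∎

THEOREM 1. (Two samples suffice) *Assume (A1)–(A3). Let $M\ge2$, or let $M\ge1$ if $A$ has no eigenvalue of modulus one. Then $(\Lambda_t)$ is tame, and $\int e^{c|x-X_t|^2}\rho_t(x)dx\le e^{\Lambda_t}$. In particular,*
$$\sup_{M}\,\sup_{t\ge0}\,\mathbb E\,\mathcal E_t^{\,p}<\infty\qquad\text{for every }1\le p<\infty.$$

*Proof.* Sum (3.2) and apply Lemma 3 to get
$$\sum_{s=\tau+1}^t\Lambda_s\le C\Lambda_\tau^\kappa+(t-\tau)\Xi_{\tau,t}. \tag{3.7}$$
Let $r\ge1$, and suppose that $\Lambda_t>r^2$ and $\Lambda_0^\kappa\le r$. Let $n\in[1,t]$ be the least integer with $\Lambda_{t-n}^\kappa\le r+n$. For $\tau=t-n$, the left side of (3.7) is at least
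$$r^2+\sum_{k<n}k^{1/\kappa}\ge c(r+n)^{1+1/\kappa}.$$
The right side is at most $(r+n)(C+\Xi_{t-n,t})$. Markov's inequality and a union bound give, for every $p$,
$$\mathbb P(\Lambda_t>r^2)\le\mathbb P(\Lambda_0^\kappa>r)+C_p\sum_{n\ge1}(r+n)^{-p/\kappa}.$$
Since $\Lambda_0=C+|X_0|^2$, the family $(\Lambda_t)$ is tame. The other assertions follow from $|e_t|^2\le CU_t$ and Jensen's inequality. ∎

We now restore the interpolation.

THEOREM 2. (Stability on the grid) *Assume (A1)–(A3) and one of the following:*

*(i) every eigenvalue of $A$ has modulus at least one;*

*(ii) $b=0$, and $A$ is diagonal with all diagonal entries of modulus greater than $1/2$.*

*There is $h_0>0$ such that, for each $M\ge2$ and $h\le h_0$,*
$$\sup_{T\ge1}\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E_t^h<\infty.$$
*If in addition $A$ has no eigenvalue of modulus one, this holds for each $M\ge1$ and $h>0$.*

*Proof.* Constants may now depend on $M$ and $h$, and we put $\ell_s=\frac12|Y_s-g(z_s)|^2$. A *chain of length $t$* consists of indices $j_s$ and nodes $u_s$ for $1\le s\le t+1$. Put $z_{s-1}=f^{-1}(u_s-w_s^{j_s})$, and give the chain the weight
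$$M^{-t-1}p_0(z_0)\prod_{s=1}^t\phi_{u_s}(z_s)e^{-\ell_s}. \tag{3.8}$$
Let $Z_t'$ be the total weight and $\Pi_t'$ the normalized measure. By induction, $\rho_t^h$ is obtained as follows: draw a chain from $\Pi'_{t-1}$, draw $z_t$ with density $h^{-d}\phi_{u_t}$, and reweight by $e^{-\ell_t}$.

*Step 1: reduction to one chain.* Chains of positive weight satisfy $z_s=f(z_{s-1})+w_s^{j_s}+O(h)$, and $|w_s^j|^2\le C\zeta_s$ for all $j$. Define
$$U_0'=U_0,\qquad U_s'=\theta U_{s-1}'+\ell_s+\zeta_s,\qquad \Lambda_t'=\log\langle\Pi_t',e^{U_t'}\rangle.$$
By (3.1), $|e_s|^2\le CU_s'$. In the construction of $\rho_t^h$ we therefore have $|e_t|^2+\ell_t\le C(U'_{t-1}+\zeta_t)$. Jensen's inequality, applied also to the normalizing constant, gives
$$c\,\mathcal E_t^h\le\log\int e^{c|x-X_t|^2}\rho_t^h(x)dx\le C(\Lambda'_{t-1}+\zeta_t).$$

A chain has at most $C$ extensions of positive weight, because $u_{t+1}$ must lie in $f(u_t+[-h,h]^d)+w_{t+1}^{j}$. The proof of (3.2) thus gives
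$$\Lambda_t'\le\theta\Lambda'_{t-1}+\log(Z'_{t-1}/Z_t')+\zeta_t+C.$$
The preimage under $f$ of a translated grid is $ch$-separated and $Ch$-dense. Hence $c\le Z_0'\le C$ and $\Lambda_0'\le C+|X_0|^2$. It now suffices to prove $\mathbb E\log(1/Z_T')\le CT$.

By (3.8), it is enough to find one chain whose factors $\phi_{u_s}(z_s)$ are at least $c$ and for which $\mathbb E\sum_{s=0}^T|e_s|^2\le CT$.

*Step 2: construction.* In case (i), start from $z_{T+1}=X_{T+1}$ and go backward, taking $u_s$ to be a node nearest to $z_s$. Then $\phi_{u_s}(z_s)\ge2^{-d}$ and
$$e_{s-1}=A^{-1}e_s-A^{-1}(w_s^{j_s}-W_s)+r_s,\qquad |r_s|\le C(h+\varepsilon),$$
where this last constant depends only on $A$. The recursion is stable on $E^u$. If $E^c\neq\{0\}$, take $h_0$ and $\varepsilon_0$ small and apply Lemma 2 backward, with $B=A^{-1}|_{E^c}$ and $G=-A^{-1}P^c$. This gives the required chain.

In case (ii), treat the coordinates with $|A_{ii}|\ge1$ in the same way, which fixes the indices. In each remaining coordinate go forward. Take $u_1$ nearest to $X_1$, and $u_{s+1}$ nearest to $A_{ii}u_s+w_{s+1}^{j_{s+1}}$. In that coordinate $|z_s-u_s|\le h/(2|A_{ii}|)$, so its interpolation factor is at least $1-1/(2|A_{ii}|)>0$. Its error obeys a stable recursion with input $O(\chi_s)$. ∎

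## 4. Uniform weak convergence

This section uses one more assumption.

**(A4)** $\nu$ has a density $\gamma$ with $ce^{-C|w|^2}\le\gamma(w)\le C$.

We follow the telescoping scheme of Del Moral and Guionnet [7]. The forgetting estimate is a form of the coupling argument in [8, 13]. Theorem 1 supplies the control of the approximate filter that these arguments need.

Fix $t$, and freeze the signal and observations. Let $\mathsf E_{s,x}$ denote expectation over $z_s=x$, $z_r=f(z_{r-1})+w_r$, with independent $w_r\sim\nu$. Put
$$\beta_s^\varphi(x)=\mathsf E_{s,x}\big[\varphi(z_t)e^{-\ell_{s+1}-\dots-\ell_t}\big],\qquad\beta_s=\beta_s^1,\qquad \Sigma_{s,k}=\sum_{r=s+1}^{s+k}\sigma_r.$$
Summing (3.1) and using (A3) gives, for all small $\delta>0$,
$$\mathsf E_{s,x}\exp\sum_{r=s+1}^{s+k}(\delta|e_r|^2-\ell_r)\le\exp\big(C_2\delta|x-X_s|^2+C\Sigma_{s,k}\big), \tag{4.1}$$
with $C_2$ independent of $\delta$. By (A4) and the Lipschitz bounds,
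$$\gamma(z_r-f(z_{r-1}))\,e^{-\ell_r}\ge\exp\big(-C(\sigma_r+|e_{r-1}|^2+|e_r|^2)\big). \tag{4.2}$$
Keeping only trajectories within distance one of the signal, we obtain
$$\beta_s(x)\ge\exp\big(-C(|x-X_s|^2+\Sigma_{s,t-s})\big). \tag{4.3}$$

LEMMA 4. *For each small $\delta>0$ there is a tame $\Xi$ such that, for all $x,x'$,*
$$\beta_s(x)\le\beta_s(x')\exp\big(\Xi+C_2\delta|x-X_s|^2+C|x'-X_s|^2\big).$$

*Proof.* For $1\le k\le t-s$, let $I_k$ be the integral of $L_{s+k}\beta_{s+k}$ over the ball $|y-X_{s+k}|^2\le k$. Put $I_{t-s+1}=1$. Trajectories that stay within distance one of the signal and then enter this ball show, by (4.2) and (4.3), that
$$\beta_s(x')\ge I_k\exp\big(-C(|x'-X_s|^2+\Sigma_{s,k})\big).$$
Split $\beta_s(x)$ according to the first $k\ge1$ with $|e_{s+k}|^2\le k$, taking $k=t-s+1$ if there is none. By (4.1) and $\gamma\le C$, the $k$th part is at most
$$CI_k\exp\big(C_2\delta|x-X_s|^2+C\Sigma_{s,k}-\delta k(k-1)/2\big).$$
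Summing over $k$ proves the claim with $\Xi=C(\sup_k\Sigma_{s,k}/k)^2$, where $C$ depends on $\delta$. This variable is tame by the maximal inequality for averages of independent, identically distributed variables. ∎

THEOREM 3. (Uniform convergence) *Assume (A1)–(A4) and $M\ge2$. Let $|\varphi|\le1$ be measurable. It may depend on the signal and observations, but not on the samples. Then, with $\pi_t$ defined by (2.2) using the same $J$,*
$$|\langle\rho_t-\pi_t,\varphi\rangle|\le e^{\Xi}M^{-1/2},$$
*where $\Xi$ is tame over $M,t,\varphi$. In particular, $\sup_{t,\varphi}\mathbb E|\langle\rho_t-\pi_t,\varphi\rangle|\to0$ as $M\to\infty$.*

*Proof. Step 1: one sampling step.* Put $v_s=\langle\rho_s,\beta_s^\varphi\rangle/\langle\rho_s,\beta_s\rangle$. The error is $v_t-v_0$. Fix $s\ge1$ and put $n=t-s+1$. Let $\mu_w$ be the image of $e^{-\ell_s}\rho_{s-1}(dz_{s-1})$ under $z_s=f(z_{s-1})+w$, and let $\bar\mu=\int\mu_w\,\nu(dw)$. Define
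$$G(w)=\frac{\langle\mu_w,\beta_s\rangle}{\langle\bar\mu,\beta_s\rangle},\qquad F(w)=\frac{\langle\mu_w,\beta_s^\varphi-v_{s-1}\beta_s\rangle}{\langle\bar\mu,\beta_s\rangle}.$$
Then $\int F\,d\nu=0$, $|F|\le2G$, and
$$v_s-v_{s-1}=\frac{\sum_jF(w_s^j)}{\sum_jG(w_s^j)}. \tag{4.4}$$

Compare $\beta_s$ with $\beta_s(X_s)$ in both directions by Lemma 4. Note that $|e_s|^2+\ell_s\le C(|e_{s-1}|^2+|w|^2+\sigma_s)$. For small $\delta$, Theorem 1 and Jensen's inequality give
$$e^{-\Xi-C|w|^2}\le\frac{\langle\mu_w,\beta_s\rangle}{\beta_s(X_s)}\le e^{\Xi+a|w|^2/3}.$$
Integrating in $w$ shows that $G$ satisfies bounds of the same form. Consequently
$$\int G^3d\nu\le e^\Xi,\qquad \frac1M\sum_jG(w_s^j)\ge e^{-\Xi}. \tag{4.5}$$

*Step 2: forgetting.* Put $\Delta_r(x,x')=\beta_r^\varphi(x)\beta_r(x')-\beta_r(x)\beta_r^\varphi(x')$. Then
$$\int|F|\,d\nu\le\langle\bar\mu\otimes\bar\mu,|\Delta_s|\rangle\big/\langle\bar\mu,\beta_s\rangle^2.$$
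With $k(y,y')=\gamma(y-f(x))\gamma(y'-f(x'))$, we have
$$\Delta_{r-1}(x,x')=e^{-\psi(x)-\psi(x')}\iint k(y,y')L_r(y)L_r(y')\Delta_r(y,y')\,dy\,dy'.$$
Since $\Delta_r$ is antisymmetric, we may subtract $\min(k(y,y'),k(y',y))$ from $k$. By (A4), what remains is at most $(1-e^{-C\vartheta_r})k$, where
$$\vartheta_r=\sigma_r+|e_{r-1}|^2+|e_{r-1}'|^2+|e_r|^2+|e_r'|^2.$$
Let $\Pi$ be the law of $(z_{s-1},\dots,z_t)$, started from $\rho_{s-1}$ with noise law $\nu$ and reweighted by $e^{-\ell_s-\dots-\ell_t}$. Iteration gives
$$\int|F|\,d\nu\le2\Big\langle\Pi\otimes\Pi,\prod_{r=s+1}^t(1-e^{-C\vartheta_r})\Big\rangle .$$
By (4.1), (4.3) and Theorem 1,
$$\Big\langle\Pi,\exp\Big(\delta\sum_{r=s}^t|e_r|^2\Big)\Big\rangle\le\exp\big(C(\Lambda_{s-1}+\Sigma_{s-1,n})\big).$$

We have $\Lambda_{s-1}+\Sigma_{s-1,n}\le Cn$ outside an event $\mathcal B$ of probability $O(n^{-p})$ for every $p$. Off $\mathcal B$, therefore, $\sum_r\vartheta_r\le Cn$ with $\Pi\otimes\Pi$-probability at least $1-2e^{-n}$. In that case at least half of the $\vartheta_r$ are bounded by a constant, and the product is at most $Ce^{-cn}$. Since $n1_{\mathcal B}$ is tame, we conclude that $\int|F|\,d\nu\le e^{\Xi-cn}$.

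*Step 3: summation.* By (4.5),
$$\int F^2d\nu\le\Big(\int|F|\,d\nu\Big)^{1/2}\Big(8\int G^3d\nu\Big)^{1/2}\le e^{\Xi-cn}.$$
The samples $w_s^j$ are independent of $F$. Hence $|\sum_jF(w_s^j)|/(M\int F^2d\nu)^{1/2}$, with $0/0=0$, has second moment at most one, and the positive part of its logarithm is tame. Now (4.4) and (4.5) give
$$\sqrt M\,|v_s-v_{s-1}|\le e^{\Xi_s-c(t-s+1)}.$$
The variable $\max_s(\Xi_s-c(t-s+1)/2)_+$ is tame, because the $p$th moment of its $s$th term is $O((t-s+1)^{-2})$. Summing over $s$ proves the bound. The last assertion follows because the error is at most $2$. ∎

## 5. Examples

The first two examples show that the constants $2$ and $1/2$ are sharp. The third compares the implicit filter with the particle filter.

**Example 1. One sample is not enough.** *Let $b=0$ and $M=1$, and let $A$ have an eigenvalue $\lambda_1$ of modulus one. Then $T^{-1}\sum_{t<T}\mathbb E\,\mathcal E_t\ge cT-C$.*

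*Proof.* Let $\xi$ be a unit left eigenvector for $\lambda_1$. Every path satisfies
$$\lambda_1^{-s}\xi^*e_s=\xi^*e_0+S_s,\qquad S_s=\sum_{r=1}^s\lambda_1^{-r}\xi^*(w_r^1-W_r).$$
Whatever $z_0$ is, we therefore have
$$\sum_{s=0}^T|e_s|^2\ge\mathcal S_T:=\frac1{2(T+1)}\sum_{r,s=0}^T|S_s-S_r|^2,\qquad \mathbb E\mathcal S_T=\frac{T(T+2)}3\,\xi^*Q\xi.$$
Lemma 1 gives $c\mathcal S_T\le U_0+\sum_{s\le T}(\ell_s+\zeta_s)$. Hence $\log Z_T\le\Lambda_0+\sum_{s\le T}\zeta_s-c\mathcal S_T$. On the other hand, Jensen's inequality gives $\log(Z_{t-1}/Z_t)\le C(\mathcal E_{t-1}+\zeta_t)$. Sum over $t$ and take expectations. ∎

**Example 2. A contracting mode destabilizes the grid filter.** Let $d=2$, $b=0$ and $g(x)=x_1+x_2$. Let $\nu$ and $p_0$ be standard Gaussian, and let
$$A=\operatorname{diag}(\lambda_1,\lambda_2),\qquad 0<\lambda_1<1<\lambda_2\le\sqrt2 .$$
Theorem 1 applies for every $M\ge1$. If $\lambda_1>1/2$, so does Theorem 2, for every $h$.

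*If $\lambda_1<1/2$, then for every $M\ge1$ and $h>0$ there is $c>0$ such that*
$$\mathbb P\big(\mathcal E_t^h\ge c(\lambda_1\lambda_2)^{-2t}\big)\ge c\qquad\text{for all large }t.$$

Contraction squeezes all chains with moderate starting points onto one node of the first coordinate, and the next step misses the grid. Only chains that started exponentially far away survive. The observations then transfer that initial error to the expanding coordinate.

*Proof.* Choose $\delta>0$ with $\lambda_1+\delta<1/2$. Let $\omega_s^j$ be the first coordinate of $w_s^j$. Consider the event that, for all $j$,
$$|\omega_t^j-h/2|\le\delta h,\qquad |\omega_{t-k}^j|\le\delta hk\quad(1\le k<t),$$
and that $|X_0|$ and all $|w_s^j|,|W_s|,|V_s|$ with $s\le t$ are at most $t$. Its probability is bounded below for large $t$, since the Gaussian tail probabilities at $\delta hk$ are summable. We work on this event.

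Let $v_s$ be the first coordinate of $u_s$ in a chain that contributes to $\rho_t^h$. Positivity of the interpolation factors gives
$$|v_s-\lambda_1v_{s-1}-\omega_s^{j_s}|\le\lambda_1h,\qquad 2\le s\le t.$$
Put $m_k=|v_{t-k}|/h$, which is an integer. If $m_1=0$, then $|v_t-h/2|<h/2$, which is impossible for a node. So $m_1\ge1$. Furthermore,
$$\lambda_1m_{k+1}\ge m_k-(\lambda_1+\delta)k. \tag{5.1}$$
If $m_k\ge k$, then $m_{k+1}\ge qm_k$ with $q=(1-\lambda_1-\delta)/\lambda_1>1$, and hence $m_{k+1}\ge k+1$. Thus $m_k\ge\max(k,q^{k-1})$.

The numbers $(\lambda_1+\delta)k/m_k$ are therefore below $1/2$ and have a bounded sum. Multiplying the inequalities (5.1) gives $m_k\ge c\lambda_1^{-k}$. So on every contributing chain, the first coordinate $x$ of $e_0$ satisfies $|x|\ge c\lambda_1^{-t}$ for large $t$.

Let $y$ be the second coordinate of $e_t$. Then $e_s=(\lambda_1^sx,\lambda_2^{s-t}y)+O(t)$. Completing the square in $y$ gives
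$$\tfrac12|z_0|^2+\sum_{s=1}^t\ell_s=F_t(x)+k_t(y-y_x)^2+O(t^3+t|x|+t|y|),$$
where $F_t$ does not depend on $y$ and
$$2k_t=\sum_{s=0}^t\lambda_2^{2(s-t)},\qquad y_x=-\frac{x\lambda_2^{-t}}{2k_t}\sum_{s=1}^t(\lambda_1\lambda_2)^s .$$
Thus $k_t\asymp1$ and $|y_x|\asymp\lambda_2^{-t}|x|\ge c(\lambda_1\lambda_2)^{-t}$. Since $\lambda_1\lambda_2^2<1$, the error term is $o(y_x^2)$, uniformly over chains and over $|y|\le2|y_x|$.

Condition on the indices and on the first coordinates of $u_1,\dots,u_t,z_t$. For each $y$, the products of the second-coordinate interpolation factors sum to one. On $|y|\le2|y_x|$, the conditional density of $y$ is therefore proportional to
$$\exp\big(-k_t(y-y_x)^2+o(y_x^2)\big).$$
For large $t$, the set $|y|\le|y_x|/2$ has less mass than the interval $[y_x,y_x+1]$, so its mass is at most $1/2$. Hence $\mathcal E_t^h\ge c(\lambda_1\lambda_2)^{-2t}$. ∎

**Example 3. The bootstrap particle filter.** The escape mechanism here is known [4, 16]. We include the short argument for comparison.

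*Let $\nu$ be a nondegenerate Gaussian, and let $A$ have an eigenvalue with $|\lambda_1|>1$. For every particle number $N$, all particles almost surely move away from the signal exponentially fast.*

*Proof.* Each new particle has the form $x_t^i=f(x_{t-1}^k)+w_t^i$. Let $\xi$ be a unit left eigenvector for $\lambda_1$, and put $m_t=\min_i|\xi^*(x_t^i-X_t)|$. Then
$$m_t\ge|\lambda_1|m_{t-1}-\chi_t',\qquad \chi_t'=\max_i|w_t^i|+|W_t|+2\varepsilon.$$
Choose $R$ so that $\sum_{k\ge1}|\lambda_1|^{-k}\chi'_{t+k}\le R-1$ with probability at least $1/2$. On that event, $m_t\ge R$ implies $m_{t+k}\ge|\lambda_1|^k$ for all $k$.

Given the past and the new particles, $m_t<R$ requires $\xi^*W_t$ to lie in one of $N$ discs of radius $R$. Its law has unbounded support. Fix $N+1$ unit discs of positive probability at mutual distances greater than $2R$. At least one of them misses all $N$ discs. The conditional probability of escape is thus bounded below at every time, and Lévy's zero–one law finishes the proof. ∎
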